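\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\negl}{\mathrm{negl}(\lambda)}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\GL}{\mathrm{GL}}

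\title{Which Efficiently Learnable Distribution Classes Are\\ Efficiently Privately Learnable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Afzali et al.~\cite{ABK26} proved that every learnable class of distributions is privately learnable. We settle the polynomial-time version of this problem. By adapting their coupling, we show that an efficient learner can be made private whenever its hypotheses have a generator and a \emph{sound} evaluator: the two must agree up to a polynomial factor, whatever data the learner was given. Soundness cannot be dropped. Under the SXDH assumption on bilinear groups, there is a class for which one sample yields an exact generator and an exact evaluator, yet no efficient private algorithm can produce either. The same construction gives a concept class that is efficiently learnable online with one mistake, but is not efficiently privately PAC learnable. Earlier separations of this kind relied on obfuscation or multilinear maps.
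\end{abstract}

\section{Introduction}

Suppose that a class of distributions can be learned in total variation distance by a fast algorithm. Can it still be learned quickly if the samples must be kept private? If running time is ignored, differential privacy (DP)~\cite{DMNS06} is no obstacle. Afzali, Ashtiani, Bie, Kamath, Liu, Mouzakis, and Singhal~\cite{ABK26} recently proved this, confirming a conjecture of Ashtiani. Their result concerns sample complexity, and leaves the following question untouched.

\begin{question}\label{q:main}
Is every distribution class that is learnable in polynomial time also learnable in polynomial time under $(\eps,\delta)$-differential privacy?
\end{question}

The question matters for familiar classes. The private density estimators for unrestricted Gaussian mixtures in~\cite{AAL24,AMN24} are inefficient, and the efficient reduction of~\cite{AAL23} needs separated components. The reduction of~\cite{ABK26} is built on correlated sampling, which in general can be cryptographically hard~\cite{BGH23}.

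For PAC learning, the analogous question was asked by Kasiviswanathan et al.~\cite{KLNRS11}. Bun and Zhandry~\cite{BZ16} answered it negatively using a strong form of order-revealing encryption, which they obtain from multilinear maps or obfuscation. Neel, Roth, and Wu~\cite{NRW19} asked whether efficient \emph{online} learners, at least, can be made private. Bun, Cohen, and Desai~\cite{BCD24} showed that they cannot, again using obfuscation. Obfuscation can be built from a combination of subexponential assumptions~\cite{JLS21}. To our knowledge, however, it has remained open to base either separation on the polynomial hardness of one standard problem. Hardness from standard assumptions is known for query release and for tasks that restrict the form of the output~\cite{DNRRV09,UV11,GKRW18}.

We answer Question~\ref{q:main} in both models of Kearns et al.~\cite{KMRRSS94}, where a hypothesis is a \emph{generator} of samples or an \emph{evaluator} of probabilities. The answer is yes if the learner always outputs a matching generator and evaluator. It is no if they are only guaranteed to match on data from the class. Our counterexample also gives both PAC separations from a standard assumption.

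\subsection{Results}

Let $\lambda$ be a size parameter, and let the domain $\X$ consist of the strings of some length $\poly(\lambda)$. A hypothesis $g$ describes a randomized circuit (a generator) with output law $P_g$ on $\X$, a circuit (an evaluator) computing a function $E_g:\X\to\mathbb Q_{\ge0}$, or both.

\begin{definition}[Efficient distribution learning]
A polynomial-time algorithm $L$ \textbf{learns $\Q$ with a generator} using $m(\alpha,\beta)$ samples if, for every $p\in\Q$ and $n\ge m(\alpha,\beta)$, its output $g=L(S)$ on $S\sim p^n$ satisfies $\TV(P_g,p)\le\alpha$ with probability at least $1-\beta$. It \textbf{learns with an evaluator} if, with the same probability, $E_g$ is a probability mass function and $\TV(E_g,p)\le\alpha$. It is \textbf{efficient} if $m=\poly(\lambda,1/\alpha,1/\beta)$. For a private learner, the samples and time may also depend polynomially on $1/\eps$ and $\log(1/\delta)$.
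\end{definition}

\begin{definition}[Soundness]
A hypothesis $g$ is \textbf{$\Lambda$-sound}, for $\Lambda\ge1$, if
\[
P_g(x)/\Lambda\le E_g(x)\le\Lambda P_g(x)\qquad\text{for all }x\in\X.
\]
A learner is \textbf{sound} if, on every input of $n$ records, its output is $\Lambda$-sound with $\Lambda=\poly(\lambda,n)$.
\end{definition}

Bayesian networks, autoregressive models, and mixtures of product distributions are $1$-sound for every valid choice of parameters. The factor $\Lambda$ leaves room for models whose likelihoods can only be approximated.

\begin{theorem}[Sound learners can be made private; informal version of Theorem~\ref{thm:reduction}]\label{thm:pos}
If $\Q$ is efficiently learnable with a generator by a sound learner, then $\Q$ is efficiently learnable under $(\eps,\delta)$-DP, with the same type of hypothesis.
\end{theorem}

The symmetric external Diffie--Hellman (SXDH) assumption says that the decisional Diffie--Hellman problem is hard in both source groups of a bilinear map.

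\begin{theorem}[Separations; informal version of Lemma~\ref{lem:easy} and Theorem~\ref{thm:hard}]\label{thm:neg}
Assume SXDH. There is a family of sets $Y\subseteq\X$ with the following properties.
\begin{enumerate}
\item From one sample of the uniform distribution on $Y$, an exact generator and an exact evaluator can be computed in polynomial time. No efficient private learner learns these distributions, either with a generator or with an evaluator.
\item The indicator functions of the sets $Y$ can be learned online in polynomial time with one mistake. They have no efficient private PAC learner, proper or improper.
\end{enumerate}
\end{theorem}

The lower bounds hold for any polynomial number $n$ of samples, $\eps=O(\log\lambda)$, and $\delta\le1/(10n)$. The range of $\delta$ is optimal up to a constant. Indeed, publishing $O(1)$ random examples is $(0,O(1/n))$-DP, and suffices for constant accuracy.

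\subsection{Techniques}

The reduction of~\cite{ABK26} trains $k$ hypotheses on disjoint blocks of data and samples from all of them through the Poisson coupling of Angel and Spinka~\cite{AS19}. It releases a synthetic sample on which most hypotheses agree, and reruns the learner on it. Related uses of correlated sampling appear in~\cite{GKM21,KKMV23}. To handle classes with no dominating measure, \cite{ABK26} take the reference measure of the coupling to be the sum of the $k$ hypotheses.

Our starting point is that this choice is also the computationally useful one, because the generators can sample from it. A point of the Poisson process is a pair $(y,s)$ of a candidate and a height, and a hypothesis votes for the point if it lies below its density. We draw one such point and hold one vote. To tolerate a polynomial error in the evaluators, we raise each voter's acceptance region by a factor $2\Lambda^2$. We then prove privacy directly from the density of the output. With exact likelihoods, similar release tests were used by Bindschaedler, Shokri, and Gunter~\cite{BSG17} and by Vyas, Kakade, and Barak~\cite{VKB23}.

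The vote is private because the blocks that accept a candidate could have generated it themselves. Our counterexample attacks this step. Each example is a pair of vectors encoded in a bilinear group, together with a header. A well-formed header confines the vectors to two dimensions, and the evaluator is then exact. A header of low rank looks the same, but leaves five further dimensions unchecked. The evaluator then accepts strings that its generator never produces, and an example can carry an invisible mark.

We use these marks to disconnect the training examples from a test example, one at a time. Privacy bounds the cost of each step by essentially $\delta$. The encoding is that of dual pairing vector spaces~\cite{OT09,CLLWW12}. The hybrid argument follows the pattern of dual system encryption~\cite{Wat09}, and marking one user at a time is the idea behind risky traitor tracing~\cite{GKRW18}.

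\subsection{AI Disclosure}
This paper, including its proofs, was written by an AI system.

\section{Preliminaries}

We write $\negl$ for a function that vanishes faster than every inverse polynomial. Algorithms may draw uniform integers from any given range. Simulating this with fair coins causes only an exponentially small error. We take $\eps$ and $\Lambda$ to be rational.

\begin{definition}[Differential privacy~\cite{DMNS06,DKMMN06}]
An algorithm $M$ is $(\eps,\delta)$-DP if $\Pr[M(S)\in B]\le e^\eps\Pr[M(S')\in B]+\delta$ for all events $B$ and all datasets $S,S'$ that differ in one record.
\end{definition}

Privacy is preserved by post-processing, and by running private algorithms independently on disjoint parts of the data. Integrating over level sets shows that every $[0,1]$-valued function $f$ satisfies
\begin{equation}\label{eq:dp}
\E f(M(S))\le e^\eps\,\E f(M(S'))+\delta .
\end{equation}

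For each $\lambda$, fix groups $G_1,G_2,G_T$ of prime order $q\ge2^\lambda$, generators $\gamma_1,\gamma_2$ of $G_1,G_2$, and a non-degenerate bilinear map $G_1\times G_2\to G_T$. Elements have unique, recognizable encodings, and all operations take time $\poly(\lambda)$. For a scalar, vector, or matrix $x$ over $\F_q$, write $[x]_b=\gamma_b^{\,x}$, entry by entry. Known linear maps can be applied inside the brackets. The bilinear map lets us test whether $\langle x,y\rangle=0$ from $[x]_1$ and $[y]_2$.

\begin{definition}[SXDH assumption]
For $b\in\{1,2\}$ and independent uniform $a,u,z\in\F_q$, circuits of polynomial size distinguish $([a]_b,[u]_b,[au]_b)$ from $([a]_b,[u]_b,[z]_b)$ with advantage at most $\negl$.
\end{definition}

\section{Private Sampling from Approximate Likelihoods}\label{sec:vote}

In this section we aggregate $k$ hypotheses, each $\Lambda$-sound, into one private sample. Fix $\eps,\delta\in(0,1)$ and set
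\[
r=\left\lceil\frac{4\Lambda^4+3\ln(1/\delta)}{\eps}\right\rceil,\qquad k=6r,\qquad a=1+\frac\eps2 .
\]
We abbreviate $P_{g_i}$ and $E_{g_i}$ to $P_i$ and $E_i$.

\begin{algorithm}[h]
\caption{\textsc{Vote}}
\begin{algorithmic}[1]
\Require $\Lambda$-sound hypotheses $g_1,\dots,g_k$.
\Ensure An element of $\X\cup\{\bot\}$.
\State Draw $i$ uniformly from $[k]$, then $y\sim P_i$, then $s$ uniformly from $[0,E_i(y)]$.
\State Let $V$ be the number of $j\in[k]$ with $s\le2\Lambda^2E_j(y)$.
\State Draw $t\in\{r+1,\dots,3r-1\}$ with probability $\rho(t)\propto a^{-|t-2r|}$.
\State If $V\ge t$, return $y$ with probability $1/2$. In all other cases, return $\bot$.
\end{algorithmic}
\end{algorithm}

Let $M_t(y)$ be the $t$-th largest of $E_1(y),\dots,E_k(y)$. Given $i$, $y$, and $t$, the event $V\ge t$ has the rational probability $\min\{1,2\Lambda^2M_t(y)/E_i(y)\}$. So the real number $s$ need not be drawn, and \textsc{Vote} runs in polynomial time with one generator call and $k$ evaluator calls.

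\begin{proposition}[Privacy of \textsc{Vote}]\label{prop:privacy}
\textsc{Vote} is $(\eps,\delta)$-DP with respect to replacing one $\Lambda$-sound hypothesis by another.
\end{proposition}

\begin{proof}
Write $P_i(y)=c_i(y)E_i(y)$ with $c_i(y)\in[1/\Lambda,\Lambda]$. For fixed $t$, the probability that the candidate is $y$ and $V\ge t$ equals
\[
\nu_t(y)=\frac1k\sum_{i=1}^kc_i(y)\min\{E_i(y),\,2\Lambda^2M_t(y)\}.
\]
Use primes for the neighboring input. Changing one value shifts an order statistic by at most one position, so $M_t\le M'_{t-1}$. Each unchanged term of $\nu_t$ is therefore at most the corresponding term of $\nu'_{t-1}$. The changed term contributes at most $2\Lambda^3M'_{t-1}/k$.

At least $t-1\ge r$ indices have $E'_i(y)\ge M'_{t-1}(y)$, which gives $\nu'_{t-1}\ge rM'_{t-1}/(\Lambda k)$. Hence
\[
\nu_t\le\left(1+\frac{2\Lambda^4}{r}\right)\nu'_{t-1}\le a\,\nu'_{t-1}.
\]
We have $\rho(t)\le a\rho(t-1)$ for $t>r+1$. Also $\rho(r+1)\le a^{-(r-1)}\le\delta$, since $\ln a\ge\eps/3$. Thus $\nu=\sum_t\rho(t)\nu_t$ satisfies
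\[
\nu(B)\le a^2\nu'(B)+\delta\qquad\text{for all }B\subseteq\X,
\]
and the same holds with $\nu$ and $\nu'$ exchanged.

The output lies in $B\subseteq\X$ with probability $\nu(B)/2\le a^2\nu'(B)/2+\delta/2$. It equals $\bot$ with probability $w=1-\nu(\X)/2$. As $\nu'(\X)-\nu(\X)\le a^2-1+\delta$ and $w'\ge1/2$,
\[
w\le w'+\frac{a^2-1}{2}+\frac\delta2\le a^2w'+\frac\delta2 .
\]
The claim follows by adding the two bounds, since $a^2\le e^\eps$.
\end{proof}

\begin{proposition}[Utility of \textsc{Vote}]\label{prop:utility}
Suppose that $g_1,\dots,g_k$ are random $\Lambda$-sound hypotheses with $\E\,\TV(P_j,p)\le\eta$ for all $j$. Then the law of the output is within $9\eta$, in total variation, of the equal mixture of $p$ and the point mass at $\bot$.
\end{proposition}

\begin{proof}
If $j$ does not vote, then $E_i(y)>2\Lambda^2E_j(y)$. By soundness, $y$ lies in $B_{ij}=\{P_i>2P_j\}$. Now
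\[
P_i(B_{ij})\le2\bigl(P_i(B_{ij})-P_j(B_{ij})\bigr)\le2\,\TV(P_i,P_j),
\]
so $\E[k-V]\le4\eta k$. Since $t<k/2$, Markov's inequality gives $\Pr[V<t]\le8\eta$. By convexity, the law of $y$ is within $\eta$ of $p$.
\end{proof}

\section{The Efficient Reduction}

We now rerun the learner on private samples, as in~\cite{ABK26}. We produce these samples one at a time, since a joint vote on $\ell$ samples would turn the factor $\Lambda$ into $\Lambda^\ell$.

\begin{theorem}[Efficient reduction]\label{thm:reduction}
Let $L$ learn $\Q$ with a generator using $m(\alpha,\beta)$ samples. For $\alpha,\beta,\eps,\delta\in(0,1)$, set
\[
\ell=m(\alpha,\beta/3),\qquad N=\lceil4\ell+8\ln(3/\beta)\rceil,\qquad\eta=\frac{\beta}{27N},\qquad b=m(\eta/2,\eta/2).
\]
Suppose that $L$ outputs a $\Lambda$-sound hypothesis on every input of $b$ records. Then there is an $(\eps,\delta)$-DP learner for $\Q$ with error $\alpha$ and failure probability $\beta$ that uses
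\[
n=O\left(Nb\cdot\frac{\Lambda^4+\log(1/\delta)}{\eps}\right)
\]
samples and runs in time $\poly(\lambda,n)$.
\end{theorem}

\begin{proof}
Split the data into $N$ batches, each made of $k$ blocks of $b$ records. In each batch, run $L$ on every block and apply \textsc{Vote} to the results. If at least $\ell$ batches return an element of $\X$, run $L$ on the first $\ell$ of these elements. Otherwise, return a fixed hypothesis.

\textbf{Privacy.} Fix the coins of the block learners. Changing one record then changes one hypothesis in one batch, and Proposition~\ref{prop:privacy} applies. Averaging over the coins and post-processing preserve the guarantee.

\textbf{Utility.} Every block hypothesis has $\E\,\TV(P_g,p)\le\eta$. The batches are independent. By Proposition~\ref{prop:utility}, their outputs are jointly within $9\eta N=\beta/3$ of $N$ independent draws from the equal mixture of $p$ and $\bot$. For these ideal draws, Hoeffding's inequality shows that fewer than $\ell\le N/4$ lie in $\X$ with probability at most $e^{-N/8}\le\beta/3$. Otherwise $L$ receives a sample from $p^\ell$, and fails with probability at most $\beta/3$.
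\end{proof}

The proofs apply unchanged to densities on $\mathbb R^d$. For every fixed $K$, Moitra and Valiant~\cite{MV10} learn an arbitrary mixture of $K$ Gaussians to total variation error $\alpha$, with probability $1-\beta$, in time $\poly(d,1/\alpha,1/\beta)$. Their hypothesis is a Gaussian mixture. We make the learner $1$-sound by substituting a standard Gaussian whenever it exceeds its time bound or returns invalid parameters.

\begin{corollary}
For fixed $K$, mixtures of $K$ Gaussians on $\mathbb R^d$ can be learned under $(\eps,\delta)$-DP in time $\poly(d,1/\alpha,1/\beta,1/\eps,\log(1/\delta))$, with no separation or boundedness assumption. Here arithmetic on reals, Gaussian sampling, and Gaussian density evaluation are taken to be exact.
\end{corollary}

Since the densities are exact in this example, one could also implement the coupling of~\cite{ABK26} directly.

\section{A Class That Is Hard to Learn Privately}

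\paragraph{Road Map.} We first define the class and its non-private learners. We then show that a private algorithm can barely use the inner product between one training example and a test example. Applying this $4n$ times gives the lower bounds. Three standard facts about the encoding are proved in Appendix~\ref{app}.

\subsection{The Construction}

We call the coordinates of $\F_q^8$ \emph{slots}, and write $e_1,\dots,e_8$ for the standard basis. A matrix $D\in\GL_8(\F_q)$ defines \emph{left} and \emph{right encodings}
\[
\mathsf L(x)=[Dx]_1,\qquad\mathsf R(y)=[D^{-\top}y]_2 .
\]
Since $\langle Dx,D^{-\top}y\rangle=\langle x,y\rangle$, anyone can test whether a left vector and a right vector are orthogonal.

\begin{construction}
A key is a triple $\kappa=(D,A,B)$ with $D\in\GL_8(\F_q)$ and $A,B\in\GL_6(\F_q)$. View the columns of $A$ and $B$ as vectors supported on slots $3,\dots,8$. The header $\pi$ consists of the left encodings of the columns of $A$ and the right encodings of the columns of $B$. Define the disjoint sets
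\begin{align*}
Y_\kappa^+&=\{(\pi,\mathsf L(ue_1),\mathsf R(ve_2)):u,v\in\F_q^*\},\\
Y_\kappa^-&=\{(\pi,\mathsf L(ue_2),\mathsf R(ve_1)):u,v\in\F_q^*\}.
\end{align*}
Let $\Q^*$ be the class of uniform distributions on the sets $Y^+_\kappa$. Let $\mathcal H^*$ be the class of indicator functions of these sets.
\end{construction}

\begin{lemma}[One example suffices]\label{lem:easy}
From any $z_0\in Y_\kappa^+$, one can compute in polynomial time a membership test for $Y_\kappa^+$, as well as an exact generator and an exact evaluator for the uniform distribution on $Y_\kappa^+$. In particular, $\mathcal H^*$ is efficiently PAC learnable, and efficiently learnable online with one mistake.
\end{lemma}

\begin{proof}
Let $z_0=(\pi,\mathsf L(x_0),\mathsf R(y_0))$. The generator rescales $x_0$ and $y_0$ by independent uniform elements of $\F_q^*$.

The membership test checks that its input has the form $(\pi,\mathsf L(x),\mathsf R(y))$ with $x,y\ne0$. It then checks that $x$ is orthogonal to $y_0$ and to the right header vectors, and that $y$ is orthogonal to $x_0$ and to the left header vectors. As $A$ and $B$ are invertible, these conditions say exactly that $x\in\F_q^*e_1$ and $y\in\F_q^*e_2$. The evaluator returns $(q-1)^{-2}$ on members and $0$ elsewhere.

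The online learner predicts $0$ until it sees a positive example, and uses the test from then on. The same rule is a PAC learner with $\lceil\ln(1/\beta)/\alpha\rceil$ examples.
\end{proof}

\subsection{Changing One Example}

A \emph{list} is an efficiently samplable random sequence of polynomially many left and right vectors. We always encode a list with a uniform $D\in\GL_8(\F_q)$ that is independent of it. The next three lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[Change of basis]\label{lem:basis}
Let $T\in\GL_8(\F_q)$ depend on the list but not on $D$. Replacing every left vector $x$ by $Tx$ and every right vector $y$ by $T^{-\top}y$ preserves the law of the encoding.
\end{lemma}

\begin{lemma}[Unused slots]\label{lem:slot}
Assume SXDH. Let two jointly sampled lists differ only in slot $j$ of some designated left vectors, and let all right vectors vanish in slot $j$. Suppose that each designated vector has a \emph{mask}: an entry in another slot that is uniform in $\F_q$ and independent of all other entries of both lists. Then the two encodings are computationally indistinguishable. The same holds with left and right exchanged.
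\end{lemma}

\begin{lemma}[Collapsing the header]\label{lem:header}
Assume SXDH. Consider a list made of the header vectors of a uniform key and of further vectors, independent of the header, that are supported on slots $1,2$. Its encoding is computationally indistinguishable from that of a list with the same further vectors and an independent header supported on slot $3$.
\end{lemma}

For the rest of the section, assume SXDH, and let $n=\poly(\lambda)$ and $\eps=O(\log\lambda)$. Fix a polynomial-time $(\eps,\delta)$-DP algorithm $M$ that takes $n$ examples and outputs a Boolean circuit $h$. All our reductions are circuits of one polynomial size, so a single negligible function bounds all their advantages.

A \emph{configuration} $\C$ is a list made of twelve header vectors, $n$ training pairs $(x_i,y_i)$, and a test pair $(x_*,y_*)$ that is independent of the rest. To run it, encode the list, attach the header to every pair, and apply $M$ to the training examples. Let $\val(\C)$ be the probability that the resulting circuit accepts the test example.

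We call a configuration \emph{masked} if all its vectors vanish in slot $8$, each of $x_1,\dots,x_n,x_*$ has a mask in slot $4$, and each of $y_1,\dots,y_n,y_*$ has a mask in slot $5$.

\begin{lemma}[One example]\label{lem:one}
Let $\C$ be masked. Let $t\in\F_q^8$ be a fixed vector that vanishes in slots $4,5,8$ and is orthogonal to every left vector except possibly $x_*$. Let $c$ be an entry of $y_i$ other than its mask, and obtain $\C'$ by replacing $y_i$ with $y_i+ct$. Then
\[
|\val(\C)-\val(\C')|\le\delta+\negl .
\]
The same holds with left and right exchanged.
\end{lemma}

\begin{proof}
\textbf{Moving the change to the test example.} Obtain $\K_0$ from $\C$ by writing $c$ in slot $8$ of $y_i$. By Lemma~\ref{lem:slot}, this changes the value negligibly. Make the same change to $\C'$, and then apply Lemma~\ref{lem:basis} with $T=I+e_8t^\top$. As $t$ vanishes in slot $8$, this acts by
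\[
x\mapsto x+\langle x,t\rangle e_8,\qquad y\mapsto y-\langle y,e_8\rangle t .
\]
It sends $y_i+ct+ce_8$ to $y_i+ce_8$, and the only other vector it can move is $x_*$. The resulting configuration $\K_1$ therefore equals $\K_0$, except that $x_*$ has $\langle x_*,t\rangle$ in slot $8$. It remains to compare $\K_0$ and $\K_1$.

For $b\in\{0,1\}$, let $f_b=f_b(h,D,\pi)$ be the probability that $h$ accepts a fresh test example formed as in $\K_b$. Put $\Delta=f_1-f_0$. Let $S$ be the training set shared by $\K_0$ and $\K_1$. Let $S^\circ$ be the training set of $\C$, formed from the same $D$ and the same entries. Then $S$ and $S^\circ$ differ only in example $i$, and
\[
\val(\K_1)-\val(\K_0)=\E_{h\sim M(S)}[\Delta].
\]
Here and below, expectations are also over $D$ and the entries.

\textbf{Without the mark, the two tests look alike.} Let $h\sim M(S^\circ)$. For $b,b'\in\{0,1\}$, the number $\E[f_bf_{b'}]$ is the probability that $h$ accepts two independent test examples, of types $b$ and $b'$. This is an efficient experiment on an encoded list. All right vectors of the list vanish in slot $8$, and the four choices of $(b,b')$ differ only in slot $8$ of the two left test vectors, which have masks. By Lemma~\ref{lem:slot}, the four probabilities agree up to $\negl$. Hence
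\[
\E_{h\sim M(S^\circ)}[\Delta^2]=\E[f_1^2]-2\,\E[f_0f_1]+\E[f_0^2]=\negl .
\]

\textbf{Privacy.} Once $D$ and the entries are fixed, $|\Delta|$ is a $[0,1]$-valued function of $h$. Apply~\eqref{eq:dp}, average, and use the Cauchy--Schwarz inequality:
\[
\E_{h\sim M(S)}|\Delta|\le e^\eps\left(\E_{h\sim M(S^\circ)}[\Delta^2]\right)^{1/2}+\delta .
\]
The right side is $\delta+\negl$, because $e^\eps=\poly(\lambda)$.
\end{proof}

\subsection{End-to-End Lower Bounds}

Write $h(Y)$ for the fraction of a set $Y$ that $h$ accepts.

\begin{proposition}\label{prop:advantage}
Fix signs $\sigma_1,\dots,\sigma_n\in\{+,-\}$, which $M$ may know. Draw a uniform key $\kappa$, then independent uniform examples $z_i\in Y_\kappa^{\sigma_i}$, and let $h=M(z_1,\dots,z_n)$. Then, uniformly in the signs,
\[
\E\bigl[h(Y_\kappa^+)-h(Y_\kappa^-)\bigr]\le4n\delta+\negl .
\]
\end{proposition}

\begin{proof}
The two terms are the values of two configurations, one with a positive test pair and one with a negative test pair. We apply the following five steps to each.
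\begin{enumerate}
\item Draw all the scalars $u,v$ from $\F_q$ rather than $\F_q^*$, at a cost of $O(n/q)$. Then collapse the header to slot $3$ by Lemma~\ref{lem:header}. Slots $4,\dots,8$ are now empty.
\item Write independent uniform values in slot $4$ of $x_1,\dots,x_n,x_*$, and then in slot $5$ of $y_1,\dots,y_n,y_*$. Lemma~\ref{lem:slot} applies, with the scalars $u,v$ serving as masks. From now on the configuration is masked.
\item In each training vector $x_i$, copy slot $1$ to slot $6$ and slot $2$ to slot $7$. Lemma~\ref{lem:slot} applies, since all right vectors vanish in slots $6,7$.
\item For $i=1,\dots,n$, move the entry of $y_i$ from slot $2$ to slot $7$ if $\sigma_i=+$, and from slot $1$ to slot $6$ if $\sigma_i=-$. By Step~3, every left vector other than $x_*$ is orthogonal to $e_7-e_2$ and to $e_6-e_1$. So Lemma~\ref{lem:one} applies to each move.
\item For $i=1,\dots,n$, erase slot $1$ of $x_i$ if $\sigma_i=+$, and slot $2$ if $\sigma_i=-$. By Step~4, every right vector other than $y_*$ vanishes in slots $1,2$. So Lemma~\ref{lem:one} applies with the sides exchanged and $t=-e_1$ or $t=-e_2$.
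\end{enumerate}
These steps change each of the two values by at most $2n\delta+\negl$.

At the end, only the test pair uses slots $1$ and $2$. Exchanging these two slots turns the positive configuration into the negative one. By Lemma~\ref{lem:basis}, their values are equal.
\end{proof}

\begin{theorem}[Separations]\label{thm:hard}
Assume SXDH. Let $n=\poly(\lambda)$, $\eps=O(\log\lambda)$, $\delta\le1/(10n)$, and $\alpha=\beta=1/10$. Every polynomial-time $(\eps,\delta)$-DP algorithm with $n$ samples fails, for all large $\lambda$, at each of the following tasks:
\begin{enumerate}
\item learning $\Q^*$ with a generator;
\item learning $\Q^*$ with an evaluator;
\item PAC learning $\mathcal H^*$, with arbitrary circuits as hypotheses.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:advantage} bounds the advantage $\E[h(Y_\kappa^+)-h(Y_\kappa^-)]$ by $0.4+\negl$. In each case, we post-process a successful learner to obtain advantage at least $0.62-2/q$.

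\textbf{Generators.} Take all signs positive. Draw $z_0$ from the output generator, and let $h$ be the test that Lemma~\ref{lem:easy} builds from $z_0$. If $z_0$ cannot be parsed, let $h=0$. With probability at least $0.81$ we have $z_0\in Y_\kappa^+$, and then $h$ is the indicator of $Y_\kappa^+$. The advantage is at least $0.81-0.19=0.62$.

\textbf{Evaluators.} Take all signs positive, and let $h$ accept $z$ when $E_g(z)\ge\frac12(q-1)^{-2}$. When the learner succeeds, $h(Y_\kappa^+)\ge1-2\alpha=0.8$, and $h$ accepts at most $2(q-1)^2$ strings.

For $\theta\in\F_q$, replace $D$ by $D(I+\theta e_1e_2^\top)$. This preserves the law of the key, the header, and the set $Y_\kappa^+$. The $q$ resulting sets $Y_\kappa^-$ are pairwise disjoint, since their left components lie on the distinct lines spanned by $D(e_2+\theta e_1)$. Each has $(q-1)^2$ elements. So on success, the average of $h(Y_\kappa^-)$ over $\theta$ is at most $2/q$. The advantage is at least $0.9\cdot0.8-0.1-2/q$.

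\textbf{PAC learning.} Use the uniform distribution on $Y_\kappa^+\cup Y_\kappa^-$, labeled by the indicator of $Y_\kappa^+$. The labels are uniform signs independent of $\kappa$, so Proposition~\ref{prop:advantage} applies after conditioning on them. The error of $h$ is $\frac12-\frac12\bigl(h(Y_\kappa^+)-h(Y_\kappa^-)\bigr)$. A successful learner has expected error at most $0.19$, and hence advantage at least $0.62$.
\end{proof}

The last case shows more: every efficient private learner has expected error at least $\frac12-2n\delta-\negl$ on some target. For negligible $\delta$, even weak learning is impossible.

\begin{remark}
Some hardness assumption is needed for the generator separation. If $\mathsf P=\mathsf{NP}$, approximate counting~\cite{Sto83} gives every generator a $2$-sound evaluator, and Theorem~\ref{thm:reduction} applies. We do not claim that SXDH is the weakest assumption that suffices. Our proof also uses privacy on datasets with malformed headers, as the standard definition allows. These are the inputs on which the learner of Lemma~\ref{lem:easy} is unsound.
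\end{remark}

\appendix
\section{Encoding Details}\label{app}

These arguments are standard~\cite{OT09,CLLWW12,BHHO08}. We include them in the form that we use.

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
Encoding the new list with $D$ is the same as encoding the old list with $DT$. Given the list and $T$, the matrix $DT$ is uniform in $\GL_8(\F_q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slot}]
Change one designated vector $x$ at a time, and let its mask be in slot $i$. It suffices to show that adding an independent uniform value to slot $j$ of $x$ is undetectable, since the two lists have the same law after this addition.

The reduction receives $([a]_1,[u]_1,[au+z]_1)$, where $z$ is either zero or uniform. It samples the list and a uniform $D'\in\GL_8(\F_q)$. Implicitly, it replaces the mask of $x$ by $u$, adds $z$ to slot $j$ of $x$, and sets
\[
D=D'T,\qquad T=I+a\,e_je_i^\top .
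\]
The matrix $D$ is uniform and independent of the list.

Every right vector $y$ vanishes in slot $j$, so $T^{-\top}y=y$. Its encoding $[D'^{-\top}y]_2$ can thus be computed. For every left vector $x'$ other than $x$, the entries are known, so $[Tx']_1$ can be computed from $[a]_1$. For $x$ itself, slot $i$ of $Tx$ is $u$, slot $j$ is a known value plus $au+z$, and the other slots are known. Applying $D'$ inside the brackets gives all the left encodings. A distinguisher therefore breaks the Diffie--Hellman assumption in $G_1$.

The other case is symmetric and uses $G_2$, because $D^{-\top}$ is also uniform.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:header}]
At a cost of $O(1/q)$, take $A$ and $B$ to be uniform $6\times6$ matrices. Let $a=(1,a_2,\dots,a_6)$, where $a_2,\dots,a_6\in\F_q$ and $u\in\F_q^6$ are independent and uniform.

The matrix $[au^\top]_1$ is indistinguishable from $[A]_1$. To see this, replace the thirty entries $a_ju_l$ with $j\ge2$ by uniform values, one at a time. In each step, the reduction puts its challenge at $(a_j,u_l,a_ju_l)$ and chooses all other scalars itself. It can therefore compute every other entry.

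As the reduction can also choose $D$ and the rest of the list, we may replace $A$ by $au^\top$ in the encoding. In the same way, using $G_2$, we replace $B$ by an independent copy $a'u'^\top$.

Except with probability at most $1/q$, the number $c=\langle a,a'\rangle$ is nonzero. In that case, let $T_0\in\GL_6(\F_q)$ have first row $a'^\top/c$, and let its other rows be a basis of $a^\perp$. Then $T_0a=(1,0,\dots,0)^\top$ and $T_0^{-\top}a'=(c,0,\dots,0)^\top$. Apply Lemma~\ref{lem:basis} with $T=\mathrm{diag}(I_2,T_0)$. This fixes slots $1,2$ and moves every header vector to slot $3$. When $c=0$, replace the header vectors by zero.
\end{proof}

\end{document}
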